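\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\FF}{\mathrm{ff}}
\newcommand{\PM}{\mathrm{pm}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pd}{\mathcal{P}_{\mathrm{diag}}}
\newcommand{\Pt}{\mathcal{P}_{\mathrm{tri}}}
\newcommand{\Pc}{\mathcal{P}_{\mathrm{con}}}
\newcommand{\ABJS}{\mathcal{A}_{\mathrm{BJS}}}
\newcommand{\ABJ}{\mathcal{A}_{\mathrm{BJ}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Eigenvalue clusters of block preconditioners for coupled
Stokes--Darcy problems with MAC scheme\\[1ex]
\large A short proof and a count of the outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free flow next to a porous medium is commonly modelled by the Stokes--Darcy
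equations, and the discrete systems are often preconditioned by dropping the
coupling at the interface. For the MAC scheme, Strohbeck and Rybak stated that
the eigenvalues then cluster around $1$ and $(1\pm\sqrt3\,\ii)/2$ for the exact
block diagonal preconditioner, and around $1$ for the exact block triangular
one. We derive both statements from a single matrix identity. With $N$ cells
along the interface, all eigenvalues except at most $4N$, respectively $3N$, are
equal to these values. The proof covers the Beavers--Joseph and the
Beavers--Joseph--Saffman condition, and it needs neither estimates nor a small
parameter. For uniform square grids on two rectangles, with Dirichlet conditions
and fixed constant parameters, we show in addition that the number of
eigenvalues outside any neighbourhood of the cluster points is bounded
independently of the grid width. The same holds for the exact constraint
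preconditioner, with an interval as the cluster set. This bounded number cannot
be replaced by zero: for isotropic media of small permeability, outliers remain
on all fine grids.
\end{abstract}

\section{Introduction}

A fluid that flows partly in an open region and partly through a porous material
is encountered in filters, fuel cells and river beds. If the flow is slow, the
usual model joins the Stokes equations to Darcy's law, with the
Beavers--Joseph condition~\cite{BJ} or its simplification by
Saffman~\cite{Saffman} for the tangential velocity at the interface. The discrete
problems have saddle point structure, and Krylov methods solve them efficiently
only with a preconditioner.

For finite elements, decoupled block preconditioners were introduced
in~\cite{CMX} and constraint preconditioners in~\cite{CLS}; their spectra and
fields of values were studied further in~\cite{BB}. For the MAC scheme, Greif and
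He~\cite{GH} and Chao and Li~\cite{CL} analysed preconditioners that retain the
coupling. Strohbeck and Rybak~\cite{SR} considered a second order MAC scheme with
decoupled block diagonal, block triangular and constraint preconditioners $\Pd$,
$\Pt$ and $\Pc$. Their main result~\cite[Theorems~1 and~3]{SR} is that, as the
grid width $h$ tends to zero, the eigenvalues cluster around $1$ and
$(1\pm\sqrt3\,\ii)/2$ for $\Pd$, and around $1$ for $\Pt$. In the Beavers--Joseph
case they assume that a coupling coefficient $\beta$ is small.

The argument in~\cite{SR} treats each preconditioner separately. It reduces the
eigenvalue problem to two scalar quadratic equations whose coefficients depend on
the eigenvector, and then compares the orders of the terms in $h$. The roots
depend on quotients of these coefficients, but only the numerators are
discussed. The word \emph{cluster} is not defined there; in the experiments it is
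tested by counting eigenvalues in small discs. We use the standard
definition~\cite{Tyr,SBG}, which is based on the same count. A family of
$d\times d$ matrices is \emph{clustered} at a set if, for every $\varepsilon>0$,
the number of eigenvalues at distance at least $\varepsilon$ from the set is
$o(d)$. It is \emph{properly clustered} if this number stays bounded.

In this paper, we give one short proof for both preconditioners and both
interface conditions (Theorem~\ref{thm:main}). We delete just \emph{one} of the
two coupling blocks, the one that comes from mass conservation. The
preconditioned matrix becomes block triangular and is annihilated by a polynomial
of degree four or three, whatever the other coupling block is. Restoring the
deleted block is a perturbation of rank $N$, the number of interface cells, so at
most $4N$ or $3N$ of the $d\sim N^2$ eigenvalues differ from the cluster points.
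No eigenvector of the coupled problem is examined, no term is estimated, and the
assumption on $\beta$ is not needed.

This proof is complete in section~\ref{sec:main}. The remaining results examine
the stronger meanings that the statement could be given. They are proved for
uniform square grids on two rectangles with Dirichlet conditions and constant
parameters. Combined with a trace estimate, the same identity shows that the
clusters are proper (Theorem~\ref{thm:proper}). For $\Pc$ we obtain a proper
cluster at an interval (Theorem~\ref{thm:con}). Finally, one might read~\cite{SR}
as asserting that \emph{every} eigenvalue approaches the cluster set. This is
false for isotropic media of small permeability (Theorem~\ref{thm:outliers}), so
outliers have to be admitted in the statement.

The ingredients of the main proof are known. The annihilating polynomials for the
Stokes block go back to Murphy, Golub and Wathen~\cite{MGW}, see
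also~\cite{Ipsen}. Low-rank perturbations of such preconditioned matrices were
considered by Farrell~\cite{Farrell}, and the rank inequality that we use appears
for matrix powers in~\cite{MMNP}. The closest result for the Stokes--Darcy
problem is~\cite[Theorem~4.1]{GH}. There, for another discretisation and a
preconditioner containing the coupling, the small rank of the interface block and
a case analysis of the eigenvectors are used to identify all but $O(N)$
eigenvalues. Further sources are named where they enter.

Section~\ref{sec:model} recalls the model and its discretisation, and
section~\ref{sec:prec} the preconditioners. The theorems are proved in
section~\ref{sec:spectral}. In section~\ref{sec:num} we compare them with the
eigenvalue counts published in~\cite{SR}, and section~\ref{sec:concl} concludes.

\section{Model formulation}\label{sec:model}

\subsection{Mathematical model}

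The free-flow region $\Omega_\FF=(0,L)\times(0,L_\FF)$ lies above the porous
medium $\Omega_\PM=(0,L)\times(-L_\PM,0)$, and $\Sigma=(0,L)\times\{0\}$ is the
interface. The viscosity $\mu$, the slip coefficient $\alpha$ and the entries of
the permeability $\mathsf K=\diag(k_{xx},k_{yy})$ are positive constants. With
$\mathsf T=\mu(\nabla\mathbf v_\FF+\nabla\mathbf v_\FF^\top)-p_\FF\mathsf I$ and
$\mathbf v_\PM=-\mu^{-1}\mathsf K\nabla p_\PM$, the equations are
\[
\nabla\cdot\mathbf v_\FF=0,\quad -\nabla\cdot\mathsf T=\mathbf f_\FF
\quad\text{in }\Omega_\FF,\qquad
\nabla\cdot\mathbf v_\PM=f_\PM\quad\text{in }\Omega_\PM .
\]
The values of $\mathbf v_\FF$ and $p_\PM$ are prescribed on the external
boundary. On $\Sigma$, with $\mathbf n=(0,1)$ and $\boldsymbol\tau=(1,0)$,
\[
\mathbf v_\FF\cdot\mathbf n=\mathbf v_\PM\cdot\mathbf n,\qquad
-\mathbf n\cdot\mathsf T\mathbf n=p_\PM,\qquad
(\mathbf v_\FF-\mathbf v_\PM)\cdot\boldsymbol\tau
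=\frac{\sqrt{k_{xx}}}{\alpha\mu}\,\boldsymbol\tau\cdot\mathsf T\mathbf n .
\]
The last equation is the Beavers--Joseph (BJ) condition. Omitting $\mathbf v_\PM$
from it gives the Beavers--Joseph--Saffman (BJS) condition.

\subsection{Discretisation}\label{sec:disc}

We take the MAC scheme of~\cite{SR} on square cells of width $h=L/N$. Let
$x\in\mathbb R^n$, $y\in\mathbb R^m$ and $z\in\mathbb R^l$ collect the free-flow
velocity, the free-flow pressure and the porous-medium pressure. The system
matrix has dimension $d=n+m+l\sim h^{-2}$ and the form
\begin{equation}\label{eq:A}
\cA=\begin{pmatrix}A&B^\top&C_2^\top\\ B&0&0\\ C_1&0&-D\end{pmatrix},\qquad
A=A^\top\succ0,\quad D=D^\top\succ0,\quad \rank B=m,\quad \rank C_1\le N .
\end{equation}
Here $B$ is a multiple of the discrete divergence, and $C_1$ has one non-zero row
per interface cell. We write $\cA=\ABJS$ or $\cA=\ABJ$ according to the interface
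condition. \emph{The main theorem uses nothing but~\eqref{eq:A}.}

The explicit blocks are needed only from section~\ref{sec:proper} on. We
eliminate the prescribed boundary values; keeping them as decoupled equations
would only add eigenvalues equal to $1$. The unknowns are arranged in horizontal
rows, numbered by $j\ge0$ away from $\Sigma$. The rows $u_0,v_0,p_0$ contain the
two velocity components and the porous-medium pressure on $\Sigma$. For $j\ge1$,
the rows $u_j$ and $p_j$ have distance $(j-\frac12)h$ from $\Sigma$, and $v_j$
has distance $jh$. The $i$th entry of $u_j$ has abscissa $ih$, and the $i$th
entries of $v_j$ and $p_j$ have abscissa $(i-\frac12)h$. All grid functions are
extended by zero, so that each row belongs to $\ell^2(\mathbb Z)$. With
$(\delta w)_i=w_{i+1}-w_i$, the stencils~\cite[(12)--(21)]{SR} correspond to the
forms
\begin{align}
\mu^{-1}x^\top Ax&=\sum_{j\ge1}\Bigl(2\|\delta u_j\|^2+2\|v_j-v_{j-1}\|^2
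   +\|u_{j+1}-u_j+\delta v_j\|^2\Bigr)\notag\\
 &\qquad+\tfrac12\|2(u_1-u_0)+\delta v_0\|^2
   +\frac{\alpha h}{\sqrt{k_{xx}}}\|u_0\|^2+b_A(x),\label{eq:formA}\\
\mu\,z^\top Dz&=\sum_{j\ge1}\Bigl(k_{xx}\|\delta p_j\|^2
   +k_{yy}\|p_{j+1}-p_j\|^2\Bigr)+2k_{yy}\|p_1-p_0\|^2+b_D(z),\label{eq:formD}\\
z^\top C_1x&=-h\langle p_0,v_0\rangle,\qquad
z^\top(C_2-C_1)x=\beta\langle\delta p_0,u_0\rangle .\label{eq:formC}
\end{align}
We have $\beta=\alpha k_{yy}/\sqrt{k_{xx}}$ for $\ABJ$ and $\beta=0$ for $\ABJS$.
The pressure terms of~\cite[(18)]{SR} are taken with the sign required by Darcy's
law and by $D\succ0$. The terms $b_A,b_D\ge0$ account for the half cells at the
external boundary. They are weighted sums of squares of the unknowns at distance
$h/2$ from that boundary.

\section{Preconditioners}\label{sec:prec}

Let $S_B=BA^{-1}B^\top$, and let $G=\diag(A_{11},A_{22})$ be the block diagonal
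part of $A$ with respect to the two velocity components. The exact
preconditioners of~\cite{SR} are $\Pd=\cP_0$, $\Pt=\cP_1$ and $\Pc$, where
\[
\cP_\theta=\begin{pmatrix}A&\theta B^\top&0\\0&-S_B&0\\0&0&-D\end{pmatrix},
\qquad
\Pc=\begin{pmatrix}G&B^\top&0\\B&0&0\\0&0&-D\end{pmatrix}.
\]
We scale the blocks by setting
\[
Q=S_B^{-1/2}BA^{-1/2},\qquad K_1=D^{-1/2}C_1A^{-1/2},\qquad
K_2=D^{-1/2}C_2A^{-1/2},
\]
so that $QQ^\top=I$. With $\mathcal H=\diag(A,S_B,D)$, the matrix
$\cA\cP_\theta^{-1}$ is similar to
\begin{equation}\label{eq:M}
M=\mathcal H^{1/2}\cP_\theta^{-1}\cA\,\mathcal H^{-1/2}
=\begin{pmatrix}I+\theta Q^\top Q&Q^\top&K_2^\top\\-Q&0&0\\-K_1&0&I\end{pmatrix}.
\end{equation}

\section{Spectral analysis}\label{sec:spectral}

Eigenvalues are always counted with algebraic multiplicity. We write
$\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and the Frobenius norm, and
$\|x\|_H^2=x^\top Hx$ for $H=H^\top\succ0$.

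\subsection{The clustering theorem}\label{sec:main}

We begin with an elementary lemma. Its second part is used only in
Theorem~\ref{thm:proper}.

\begin{lemma}\label{lem:poly}
Let $M=M_0+R$ be square matrices, and let $f$ be a polynomial of degree $g$ with
$f(M_0)=0$.
\begin{enumerate}
\item[(i)] At most $g\rank R$ eigenvalues of $M$ are not zeros of $f$.
\item[(ii)] The eigenvalues of $M$ satisfy
$\sum_\lambda|f(\lambda)|^2\le c\|R\|_F^2$, where $c$ depends only on $f$ and on
an upper bound for $\|M\|_2$ and $\|M_0\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f(t)=\sum_j a_jt^j$. From $M^j-M_0^j=\sum_{i<j}M^iR\,M_0^{j-1-i}$ we get
\begin{equation}\label{eq:key}
f(M)=f(M)-f(M_0)=\sum_{i=0}^{g-1}M^i\,R\,\Bigl(\sum_{j>i}a_jM_0^{j-1-i}\Bigr).
\end{equation}
Hence $\rank f(M)\le g\rank R$ and $\|f(M)\|_F^2\le c\|R\|_F^2$. In a Schur basis
of $M$, the matrix $f(M)$ is triangular with diagonal entries $f(\lambda)$. At
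most $\rank f(M)$ of them are non-zero, and their squared moduli sum to at most
$\|f(M)\|_F^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cA$ be any matrix of the form~\eqref{eq:A}, with arbitrary $C_2$.
\begin{enumerate}
\item[(i)] All but at most $4N$ eigenvalues of $\cA\Pd^{-1}$ are equal to $1$ or
$(1\pm\sqrt3\,\ii)/2$. The value $1$ has multiplicity at least $n-m-N$, and each
of the other two at least $m-N$.
\item[(ii)] All but at most $3N$ eigenvalues of $\cA\Pt^{-1}$ are equal to $1$.
\end{enumerate}
For $\ABJS$ and $\ABJ$, the exceptions thus form a fraction $O(h)$ of the
spectrum, uniformly in all physical parameters.
\end{theorem}

\begin{proof}
Replace $K_1$ by zero in~\eqref{eq:M}. This gives $M=M_0+R$ with $\rank R\le N$
and
\[
M_0=\begin{pmatrix}F&*\\0&I\end{pmatrix},\qquad
F=\begin{pmatrix}I+\theta Q^\top Q&Q^\top\\-Q&0\end{pmatrix}.
\]
Since $QQ^\top=I$, we have
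\begin{align*}
\theta=0:&\quad F^2-F+I=\begin{pmatrix}I-Q^\top Q&0\\0&0\end{pmatrix},
 &&\text{so}\quad (F-I)(F^2-F+I)=0,\\
\theta=1:&\quad F-I=\begin{pmatrix}Q^\top\\-I\end{pmatrix}
 \begin{pmatrix}Q&I\end{pmatrix},
 &&\text{so}\quad (F-I)^2=0 .
\end{align*}
If a polynomial $r$ annihilates $F$, then the first block column of $r(M_0)$
vanishes. The last block row of $M_0-I$ vanishes too, so $r(M_0)(M_0-I)=0$.
Therefore $M_0$ is annihilated by
\begin{equation}\label{eq:f}
f_0(t)=(t-1)^2(t^2-t+1)\quad\text{if }\theta=0,\qquad
f_1(t)=(t-1)^3\quad\text{if }\theta=1,
\end{equation}
and Lemma~\ref{lem:poly}(i) yields the bounds $4N$ and $3N$.

For the multiplicities in (i), note that $M_0$ has the eigenvectors $(x;0;0)$
with $Qx=0$ for the eigenvalue $1$, and $(-\lambda Q^\top y;y;0)$ for each root
$\lambda$ of $t^2-t+1$. They span spaces of dimensions $n-m$ and $m$, and
$M=M_0$ on a subspace of codimension at most $N$.
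\end{proof}

This proves the clustering statements of~\cite[Theorems~1 and~3]{SR}, without the
assumption $\beta\ll1$.

\subsection{Proper clusters}\label{sec:proper}

From now on, $\cA\in\{\ABJS,\ABJ\}$ is the MAC matrix of section~\ref{sec:disc}.
To apply Lemma~\ref{lem:poly}(ii) we need a discrete trace estimate. The
Beavers--Joseph term is bounded in it by $H^{1/2}$ duality, as in the continuous
theory~\cite{CGHW}, and the last step is the argument of Li and Yau~\cite{LY}.

\begin{lemma}\label{lem:trace}
Let $k_0=\min\{k_{xx},k_{yy}\}$. There is an absolute constant $c$ such that
\[
\|K_1\|_F\le cL/\sqrt{k_0},\qquad \|K_2-K_1\|_2\le c\beta/\sqrt{k_0}.
\]
\end{lemma}

\begin{proof}
For a row $w$ with Fourier transform
$\hat w(\omega)=\sum_\nu w_\nu e^{-\ii\nu\omega}$, put
\[
[w]^2=\frac1{2\pi}\int_{-\pi}^{\pi}s(\omega)|\hat w(\omega)|^2\,d\omega,\qquad
s(\omega)=|e^{\ii\omega}-1| .
\]
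Parseval's identity gives $[w]^2\le2\|w\|^2$ and
$|\langle\delta w,w'\rangle|\le[w][w']$. For a grid function with rows $w_j$, let
$X_w^2=\sum_{j\ge1}\|\delta w_j\|^2$ and $Y_w^2=\sum_{j\ge1}\|w_{j+1}-w_j\|^2$.
Multiply the telescoping estimate
$|\hat w_1|^2\le\sum_{j\ge1}|\hat w_{j+1}-\hat w_j|\,(|\hat w_j|+|\hat w_{j+1}|)$
by $s$ and integrate. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trace}
[w_1]^2\le2X_wY_w,\qquad\text{hence}\qquad
[w_0]\le X_w+Y_w+\sqrt2\,\|w_1-w_0\| .
\end{equation}
With~\eqref{eq:formD}, this gives $[p_0]\le c\sqrt{\mu/k_0}\,\|z\|_D$.

For the velocity, normalise $\|x\|_A^2=\mu$. By~\eqref{eq:formA}, each of $X_u$,
$Y_v$, $\|v_1-v_0\|$ and $\sum_{j\ge1}\|u_{j+1}-u_j+\delta v_j\|^2$ is at most
$1$. Summation by parts turns the mixed term of the last sum into
\[
\sum_{j\ge1}\langle u_{j+1}-u_j,\delta v_j\rangle
=-\langle u_1,\delta v_1\rangle
 -\sum_{j\ge1}\langle\delta^\top u_{j+1},v_{j+1}-v_j\rangle .
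\]
Its modulus is at most $[u_1][v_1]+X_uY_v\le X_uY_u+X_vY_v+X_uY_v\le Y_u+X_v+1$.
Thus $Y_u^2+X_v^2\le1+2(Y_u+X_v+1)$, which implies $Y_u,X_v\le4$. It follows that
$\|\delta v_0\|\le X_v+2\|v_1-v_0\|\le6$, and then $\|u_1-u_0\|\le4$ by the
second line of~\eqref{eq:formA}. Now~\eqref{eq:trace} gives
\[
[u_0]+[v_0]\le c\,\|x\|_A/\sqrt\mu .
\]
The bound for $K_2-K_1$ follows from~\eqref{eq:formC} and
$|\langle\delta p_0,u_0\rangle|\le[p_0][u_0]$.

Let $\Lambda\succ0$ be the symmetric $N\times N$ matrix of the form $[w]^2$ on
rows supported in $\{1,\dots,N\}$. The maps
$T_v\colon A^{1/2}x\mapsto\Lambda^{1/2}v_0$ and
$T_p\colon D^{1/2}z\mapsto\Lambda^{1/2}p_0$ satisfy
$\|T_p\|_2\|T_v\|_2\le c/\sqrt{k_0}$, and $K_1=-T_p^\top(h\Lambda^{-1})T_v$. It
remains to bound $\|h\Lambda^{-1}\|_F$. Let $\ell_1\le\dots\le\ell_N$ be the
eigenvalues of $\Lambda$, with orthonormal eigenvectors $w^{(\nu)}$. The function
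$\rho=\sum_{\nu\le j}|\hat w^{(\nu)}|^2$ has mean value $j$ on $[-\pi,\pi]$, and
$\rho\le N$ by Bessel's inequality. The interval $|\omega|\le\pi j/(2N)$
therefore contributes at most $j/2$ to this mean. Outside it,
$s(\omega)\ge2|\omega|/\pi\ge j/N$. Hence
\[
j\ell_j\ge\ell_1+\dots+\ell_j=\frac1{2\pi}\int_{-\pi}^\pi s\rho\,d\omega
\ge\frac{j^2}{2N},
\]
and $\|h\Lambda^{-1}\|_F^2\le4L^2\sum_{j\ge1}j^{-2}$.
\end{proof}

\begin{theorem}\label{thm:proper}
Fix the domain and the physical parameters, and let $\theta\in\{0,1\}$. There is
a constant $c$, independent of $h$, such that the eigenvalues of
$\cA\cP_\theta^{-1}$ satisfy $\sum_\lambda|f_\theta(\lambda)|^2\le c$, with
$f_\theta$ from~\eqref{eq:f}. In particular, the spectra are uniformly bounded,
and the clusters of Theorem~\ref{thm:main} are proper.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trace} and $\|Q\|_2=1$, the norms $\|M\|_2$, $\|M_0\|_2$ and
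$\|R\|_F=\|K_1\|_F$ are bounded independently of $h$, so
Lemma~\ref{lem:poly}(ii) applies. An eigenvalue at distance at least
$\varepsilon$ from the zeros of $f_\theta$ contributes at least
$\varepsilon^{2(4-\theta)}$ to the sum.
\end{proof}

For the constraint preconditioner, let $\eta_{\min}$ and $\eta_{\max}$ be the
extreme eigenvalues of $G^{-1}A$. The triangle inequality for $\|\cdot\|_A$ gives
$\eta_{\max}\le2$, and a velocity with only one non-zero component shows that
$1\in[\eta_{\min},\eta_{\max}]$. We use the null space reduction of~\cite{KGW};
the Schur basis argument is in the spirit of~\cite{GS}.

\begin{theorem}\label{thm:con}
Fix the domain and the physical parameters. There is a constant $c$, independent
of $h$ and $\varepsilon>0$, such that at most $c\,\varepsilon^{-4}$ eigenvalues of
$\cA\Pc^{-1}$ have distance at least $\varepsilon$ from
$[\eta_{\min},\eta_{\max}]$.
\end{theorem}

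\begin{proof}
Let the columns of $Z$ be a $G$-orthonormal basis of $\ker B$, and put
$W=A^{1/2}Z$. Then the spectrum of $W^\top W$ lies in
$[\eta_{\min},\eta_{\max}]$, and $\|W\|_2^2\le2$. Complete $Z$ to a basis of
$\mathbb R^n$ by the columns of a right inverse of $B$. In this basis, the blocks
$(1-\lambda)B$ and $(1-\lambda)B^\top$ of $\cA-\lambda\Pc$ become
$(1-\lambda)(0\;\,I)$ and its transpose. Expanding the determinant along these
$m$ rows and $m$ columns, we find that the spectrum of $\cA\Pc^{-1}$ consists of
$2m$ eigenvalues $1$ and the eigenvalues of
\begin{equation}\label{eq:Mcon}
M_\gamma=\begin{pmatrix}W^\top W&\gamma(K_2W)^\top\\
-\gamma^{-1}K_1W&I\end{pmatrix}.
\end{equation}
Here $\gamma>0$ is arbitrary, because all $M_\gamma$ are similar. By
Lemma~\ref{lem:trace}, we can take for $\gamma$ a fixed multiple of $\varepsilon$
such that the upper right block has spectral norm at most $\varepsilon/2$. The
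strictly lower block part $R$ of $M_\gamma$ then satisfies
$\|R\|_F^2\le c\,\varepsilon^{-2}$.

In a Schur basis $(e_j)$, the eigenvalues are $\lambda_j=e_j^*M_\gamma e_j$. The
diagonal blocks contribute a point of $[\eta_{\min},\eta_{\max}]$ to $\lambda_j$,
and the upper right block contributes at most $\varepsilon/2$ in modulus. Each
eigenvalue to be counted thus has $|e_j^*Re_j|\ge\varepsilon/2$, while
$\sum_j|e_j^*Re_j|^2\le\|R\|_F^2$.
\end{proof}

Eliminating the second component of an eigenvector of~\eqref{eq:Mcon} with
$\lambda\ne1$ also recovers the relation behind~\cite[Theorem~5]{SR}: for some
$x\ne0$,
\begin{equation}\label{eq:xi}
(\lambda-1)(\lambda-\eta)=-\xi,\qquad \eta=\frac{x^*Ax}{x^*Gx},\qquad
\xi=\frac{x^*C_2^\top D^{-1}C_1x}{x^*Gx}.
\end{equation}

\subsection{Persistence of outliers}

The exceptional eigenvalues in the preceding theorems are not an artefact of the
proofs. To show this, we use the perturbation argument of Bauer and
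Fike~\cite{BF}.

\begin{theorem}\label{thm:outliers}
Let $k_{xx}=k_{yy}=k$. There are $c_*,k_*,h_*>0$, depending only on $\alpha$ and
the domain, with the following property. If $k\le k_*$ and $h\le h_*$, then for
$\cA\in\{\ABJS,\ABJ\}$ and $\cP\in\{\Pd,\Pt,\Pc\}$ the matrix $\cA\cP^{-1}$ has
an eigenvalue with $\operatorname{Im}\lambda\ge c_*/\sqrt k$.
\end{theorem}

\begin{proof}
Consider the matrix~\eqref{eq:M} and put $K=K_1$, or consider~\eqref{eq:Mcon}
with $\gamma=1$ and put $K=K_1W$. Write the matrix as $J+U$, where the
skew-symmetric matrix $J$ has $K^\top$ in the upper right corner, $-K$ in the
lower left corner, and zeros elsewhere. Since $\beta\le\alpha\sqrt k$,
Lemma~\ref{lem:trace} gives
\[
\|U\|_2\le c_1,\qquad \|J\|_F\le c_2/\sqrt k .
\]
All constants in this proof depend only on $\alpha$ and the domain.

We next bound $\|J\|_2=\|K\|_2$ from below. Fix $0\ne\psi\in C_c^\infty(0,L)$ and
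a smooth function $\chi$ that equals $1$ near $0$ and has compact support in
$|t|<\min\{L_\FF,L_\PM\}$. With $\Psi_{j,i}=\chi(jh)\psi(ih)$, define
\[
u_0=0,\qquad (u_{j+1})_i=\frac{\Psi_{j+1,i}-\Psi_{j,i}}h,\qquad
(p_j)_i=-(v_j)_i=\frac{\Psi_{j,i}-\Psi_{j,i-1}}h\qquad(j\ge0).
\]
Then $Bx=0$. For small $h$ we have $u_1=0$, and the terms $b_A$, $b_D$ and the
slip term vanish. The forms~\eqref{eq:formA} and~\eqref{eq:formD} then consist of
$O(h^{-2})$ squares of quantities of size $O(h)$, and this remains true if one
velocity component is set to zero. Hence $\|x\|_A^2,\|x\|_G^2\le c\mu$ and
$\|z\|_D^2\le ck/\mu$. On the other hand,
$z^\top C_1x=h\|v_0\|^2\to\int_0^L(\psi')^2>0$. Thus $\|J\|_2\ge c_3/\sqrt k$ for
$h\le h_*$.

The eigenvalues of $J$ have the form $\ii\sigma$ with $\sigma$ real, and the
largest $\sigma$ equals $\|J\|_2$. By the bound on $\|J\|_F$, at most
$4c_2^2/c_3^2$ of the numbers $\sigma$ lie in $[c_3/(2\sqrt k),c_3/\sqrt k]$. If
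$k$ is small enough, this interval therefore contains a point $\sigma_0$ at
distance greater than $c_1$ from every $\sigma$. As $J$ is normal,
$J+tU-\lambda I$ is invertible whenever $\operatorname{Im}\lambda=\sigma_0$ and
$0\le t\le1$. No eigenvalue crosses this line as $t$ increases from $0$ to $1$.
The matrix $J$ has an eigenvalue above the line, and hence so does $J+U$.
\end{proof}

For a fixed small $k$, the spectrum therefore does not converge to the cluster
set as $h\to0$, even though the assumption $\beta\ll1$ of~\cite{SR} is satisfied.
Two related statements in~\cite{SR} are affected as well. The bound
$|\lambda-2|\le3$ in \cite[Theorem~4]{SR} fails for small $k$. So does the claim
$\xi=O(h)$ in \cite[Theorem~5]{SR}, because~\eqref{eq:xi} implies
$|\xi|\ge(\operatorname{Im}\lambda)^2$.

\section{Comparison with the numerical study}\label{sec:num}

We have carried out no new computations, but Theorem~\ref{thm:main} can be tested
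against \cite[Table~7]{SR}. That table counts the eigenvalues within distance
$0.1$ of the cluster points for $N=16$, $m=256$, $d=1192$ and several values of
$\mu$, $\alpha$ and $k$. Table~\ref{tab} sets the ranges found there beside our
lower bounds.

\begin{table}[ht]
\centering
\caption{Lower bounds of Theorem~\ref{thm:main} and counts reported in~\cite{SR}}
\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Eigenvalues near & Lower bound & $\ABJS$ & $\ABJ$\\
\hline
$1$, for $\Pt$ & $d-3N=1144$ & 1144 & 1144--1146\\
any of the three points, for $\Pd$ & $d-4N=1128$ & 1129--1167 & 1133--1163\\
$(1\pm\sqrt3\,\ii)/2$, for $\Pd$ & $2(m-N)=480$ & 480--510 & 484--510\\
\hline
\end{tabular}
\end{table}

For $\ABJS\Pt^{-1}$, the reported count equals $d-3N$ for every parameter set, so
the bound $3N$ is attained in these experiments. Theorem~\ref{thm:outliers}
agrees with the spreading of the spectrum that is observed in~\cite{SR} when the
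permeability decreases.

\section{Conclusions}\label{sec:concl}

The eigenvalue clusters of the exact block diagonal and block triangular
preconditioners follow from identity~\eqref{eq:key}. Its rank leaves at most $4N$
or $3N$ eigenvalues off the cluster points, for both interface conditions and all
parameters. For the MAC scheme on two rectangles with fixed parameters, its
Frobenius norm shows that the clusters are proper, and the constraint
preconditioner has a proper cluster at an interval. For isotropic media of small
permeability $k$, all three preconditioners leave outliers of size at least a
multiple of $k^{-1/2}$ on all fine grids.

These results concern the spectra for the exact preconditioners. We have not
treated the inexact variants or lower bounds on $|\lambda|$, and we make no claim
about the convergence rate of GMRES.

\begin{thebibliography}{99}
\small

\bibitem{BF} Bauer, F.L., Fike, C.T.: Norms and exclusion theorems.
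Numer. Math. \textbf{2}, 137--141 (1960)

\bibitem{BJ} Beavers, G.S., Joseph, D.D.: Boundary conditions at a naturally
permeable wall. J. Fluid Mech. \textbf{30}, 197--207 (1967)

\bibitem{BB} Beik, F.P.A., Benzi, M.: Preconditioning techniques for the coupled
Stokes--Darcy problem: spectral and field-of-values analysis.
Numer. Math. \textbf{150}, 257--298 (2022)

\bibitem{CMX} Cai, M., Mu, M., Xu, J.: Preconditioning techniques for a mixed
Stokes/Darcy model in porous media applications.
J. Comput. Appl. Math. \textbf{233}, 346--355 (2009)

\bibitem{CGHW} Cao, Y., Gunzburger, M., Hua, F., Wang, X.: Coupled Stokes--Darcy
model with Beavers--Joseph interface boundary condition.
Commun. Math. Sci. \textbf{8}, 1--25 (2010)

\bibitem{CL} Chao, Z., Li, T.: An efficient coupled block preconditioner for the
Marker-and-Cell discretization of the Stokes--Darcy equations.
arXiv:2610.34692 (2026)

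\bibitem{CLS} Chidyagwai, P., Ladenheim, S., Szyld, D.B.: Constraint
preconditioning for the coupled Stokes--Darcy system.
SIAM J. Sci. Comput. \textbf{38}, A668--A690 (2016)

\bibitem{Farrell} Farrell, P.E.: The number of distinct eigenvalues of a matrix
after perturbation. SIAM J. Matrix Anal. Appl. \textbf{37}, 572--576 (2016)

\bibitem{GS} Golinskii, L., Serra-Capizzano, S.: The asymptotic properties of the
spectrum of nonsymmetrically perturbed Jacobi matrix sequences.
J. Approx. Theory \textbf{144}, 84--102 (2007)

\bibitem{GH} Greif, C., He, Y.: Block preconditioners for the Marker-and-Cell
discretization of the Stokes--Darcy equations.
SIAM J. Matrix Anal. Appl. \textbf{44}, 1540--1565 (2023); arXiv:2208.12357

\bibitem{Ipsen} Ipsen, I.C.F.: A note on preconditioning nonsymmetric matrices.
SIAM J. Sci. Comput. \textbf{23}, 1050--1051 (2001)

\bibitem{KGW} Keller, C., Gould, N.I.M., Wathen, A.J.: Constraint preconditioning
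for indefinite linear systems.
SIAM J. Matrix Anal. Appl. \textbf{21}, 1300--1317 (2000)

\bibitem{LY} Li, P., Yau, S.-T.: On the Schr\"odinger equation and the eigenvalue
problem. Commun. Math. Phys. \textbf{88}, 309--318 (1983)

\bibitem{MMNP} Merzel, J.L., Min\'a\v{c}, J., Nguyen, T.T., Pasini, F.W.:
Spectral perturbation by rank-$m$ matrices. arXiv:2306.10253 (2023)

\bibitem{MGW} Murphy, M.F., Golub, G.H., Wathen, A.J.: A note on preconditioning
for indefinite linear systems.
SIAM J. Sci. Comput. \textbf{21}, 1969--1972 (2000)

\bibitem{Saffman} Saffman, P.G.: On the boundary condition at the surface of a
porous medium. Stud. Appl. Math. \textbf{50}, 93--101 (1971)

\bibitem{SBG} Serra-Capizzano, S., Bertaccini, D., Golub, G.H.: How to deduce a
proper eigenvalue cluster from a proper singular value cluster in the nonnormal
case. SIAM J. Matrix Anal. Appl. \textbf{27}, 82--86 (2005)

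\bibitem{SR} Strohbeck, P., Rybak, I.: Efficient preconditioners for coupled
Stokes--Darcy problems with MAC scheme: spectral analysis and numerical study.
arXiv:2404.18639 (2024)

\bibitem{Tyr} Tyrtyshnikov, E.E.: A unifying approach to some old and new
theorems on distribution and clustering.
Linear Algebra Appl. \textbf{232}, 1--43 (1996)

\end{thebibliography}
\end{document}
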